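# The Number of Matrix-Vector Products Required for Trace Optimization in Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of $\operatorname{trace}\log(I+G\operatorname{diag}(\theta)G^T)$ when the matrix $G$ is accessible only through matrix-vector products. The main example is the D-optimal placement of $k$ sensors at $m$ candidate locations. Monte Carlo methods reuse their random vectors for every $\theta$, but each $\theta$ costs new products. We ask how many products are needed in total. For bounded $\|G\|_2$, polynomially many locations, a small fixed relative backward error $\epsilon$, and large $k$, the answer lies between $k^{1-C/\ln(1/\epsilon)}$ and $k^{1-c/\ln(1/\epsilon)}$. The upper bound comes from a single batch of forward solves, fewer than there are sensors, which determines the objective at all designs simultaneously. The lower bound holds for every adaptive randomized algorithm with forward and adjoint solves, on instances where the Monte Carlo sampling amount is independent of $k$. For sensor placement with site constraints, and for a hyperparameter estimation problem, the exponents also match in their dependence on $\|G\|_2$.

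## 1. Introduction

The aim is to count the matrix-vector products that trace optimization requires. Let $G\in\mathbb R^{n\times m}$ satisfy $\|G\|_2^2\le\kappa$ for a known $\kappa>0$, and let $D(\theta)\equiv\operatorname{diag}(\theta)$. We want to maximize or minimize

$$F(\theta)\equiv\operatorname{trace}(A(\theta)),\qquad A(\theta)\equiv\log\big(I+GD(\theta)G^T\big)\tag{1.1}$$

over a compact subset $\Theta$ of the polytope

$$\mathcal P_k\equiv\Big\{\theta\in[0,1]^m:\ \sum_i\theta_i\le k\Big\},\qquad k\in\mathbb N .$$

If $\theta^*$ is an optimizer, we call $\hat\theta\in\Theta$ an *$\epsilon$-solution* when its backward error satisfies $|F(\hat\theta)-F(\theta^*)|\le\epsilon F(\theta^*)$.

Saibaba and Ipsen [18] replace $F(\theta)$ by Hutchinson's estimator $\frac1N\sum_i\omega_i^TA(\theta)\omega_i$, with the same Rademacher vectors $\omega_i$ for all $\theta$. They bound the sampling amount $N$ that guarantees a small backward error.

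The sampling amount governs the cost of one evaluation. It does not bound the cost of the optimization, because the vectors $A(\theta)\omega_i$ must be recomputed whenever $\theta$ changes. In applications the expensive operation is a *product*, by which we mean one application of $G$ or $G^T$ to a vector. This raises the following question.

> Can the products be reused along with the random vectors, and how many products does an $\epsilon$-solution require altogether?

An algorithm may be randomized and may choose each vector after seeing all previous products. We count products in the worst case, in exact arithmetic, and do not charge for other operations. The letters $c,C,C_1,\dots$ denote positive absolute constants.

### 1.1. Related work

Buser, Chung, Díaz and Saibaba [7] extend the analysis in [18] to include the Lanczos error. Their bounds, too, concern the work per evaluation.

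Products are reused in sensor placement methods that rely on a low-rank approximation of $G$ [3] or on column subset selection [11]. The adjoint-free method in [11] needs about $k$ products, but does not guarantee an $\epsilon$-solution. That guarantee is available from $O(\epsilon^{-2}k\ln(em/k))$ products, by embedding the spans of all $k$-subsets of columns as in [6]. The volume-preserving embeddings in [15] also have dimension at least proportional to $k$. We know of no earlier general bound that is sublinear in $k$.

For a *single* matrix, Li, Nguyen and Woodruff [14] and Kong and Valiant [12] estimate spectral moments from sketches of sublinear size. Our estimator is a decoupled version of their cycle estimator. Their guarantees come from variance bounds, and amplifying them by repetition to cover all $\binom mk$ designs would cost more than $k$ products. Their lower bounds apply only to non-adaptive sketches.

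Adaptive lower bounds are known for tasks such as log-concave sampling [8], linear systems [10, 19] and structured matrix approximation [4]. From this literature we take the fact that a Haar matrix remains Haar on its unexplored part.

The plan of our lower bound comes from cryptography. Lampe, Patarin and Seurin [13] prove the security of the iterated Even–Mansour cipher by coupling each half of the cipher to an ideal object and then composing the halves. We carry this out for orthogonal matrices instead of permutations. Here the coupling contracts distances, as in Oliveira's analysis of Kac's walk [17]. Products of sign and Hadamard matrices are familiar from fast embeddings [2] and from forrelation [1, 5]. In forrelation the signs are queried, whereas here they are hidden.

### 1.2. Contributions

- We construct an estimator whose products do not depend on $\theta$, and which has small relative error on all of $\mathcal P_k$ (Section 4).
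- We prove lower bounds for trace optimization that hold for all adaptive randomized algorithms and need no complexity assumptions (Section 5).
- We separate the two measures of cost. The sampling amount can be independent of $k$, while the number of products grows almost linearly with $k$ (Remark 5.2).

### 1.3. Main results

All bounds are expressed through

$$p\equiv\Big\lceil\tfrac12\sqrt{1+\kappa}\,\ln(4/\epsilon)\Big\rceil.\tag{1.2}$$

- For $k\ge C^p$, a single batch of
$$O\big(p^2\,k^{1-1/(4p+1)}\ln(pm/\delta)\big)$$
products with $G^T$ determines $F(\theta)$ to relative error $\epsilon$ for all $\theta\in\mathcal P_k$, with probability at least $1-\delta$ (Theorem 4.1). Optimization then requires no further products (Corollary 4.2).
- For small $\epsilon$ and $k\ge\epsilon^{-3}$, every algorithm for sensor placement needs
$$\Omega\big(p^{-1}k^{1-C/p}\big)$$
products, already for $\kappa=2$ and $m=2k$ (Theorem 5.1(a)).
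- For sensor placement with site constraints, and for hyperparameter estimation, this lower bound holds for every $\kappa\ge2$ and $\epsilon\le c/\kappa$ (Theorem 5.1(b)). Thus the saving in the exponent has exact order $1/(\sqrt\kappa\ln(1/\epsilon))$.

### 1.4. Overview

We describe three optimization problems (Section 2) and collect the necessary tools (Section 3). Then we prove the upper bound (Section 4) and the lower bound (Section 5), and close with limitations and open questions (Section 6).

## 2. Application to Bayesian inverse problems

Both applications in [18, Section 2] lead to (1.1). Experimental design maximizes $F$ (Section 2.1), and hyperparameter estimation minimizes it (Section 2.2).

### 2.1. Optimal Experimental Design

Here $G^T$ is the forward operator, scaled by the noise level and by the square root of the prior covariance. A product with $G^T$ is a forward solve, and a product with $G$ is an adjoint solve. Column $i$ of $G$ represents candidate sensor $i$, and $F(\theta)/2$ is the expected information gain of a design $\theta$. D-optimal sensor placement is the problem

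$$\text{maximize } F \text{ over }\ \Theta_1\equiv\Big\{\theta\in\{0,1\}^m:\ \sum_i\theta_i=k\Big\}.\tag{P1}$$

In a constrained variant, each of $k$ *sites* receives one of two possible sensors:

$$\text{maximize } F \text{ over }\ \Theta_2\equiv\big\{\theta\in\{0,1\}^{2k}:\ \theta_{2i-1}+\theta_{2i}=1,\ 1\le i\le k\big\}.\tag{P2}$$

### 2.2. Hyperparameter estimation

Here $G$ is the forward operator, the noise has unit variance, and the prior covariance is $D(\theta)$. Then $F(\theta)$ is the log-determinant term of the empirical Bayes objective. As in [18, Section 4.1], we leave out the remaining terms. They are constant when the data and the prior mean vanish and the hyperprior is uniform. If each of $k$ hyperparameters divides a unit of prior variance between two components, the problem is

$$\text{minimize } F \text{ over }\ \Theta_3\equiv\operatorname{conv}(\Theta_2).\tag{P3}$$

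## 3. Concentration inequalities and polynomial approximation

We state tail bounds for Hutchinson's estimator and for random orthogonal matrices (Section 3.1), and approximate the logarithm by a polynomial (Section 3.2).

### 3.1. Concentration inequalities

The first inequality underlies the upper bound.

**Lemma 3.1** (from Corollary 1 in [9]). *Let $B\in\mathbb R^{n\times n}$, let $\Omega\in\mathbb R^{n\times N}$ have independent Rademacher entries, and let $W\equiv\Omega\Omega^T/N$. For $u>0$, with probability at least $1-2e^{-u}$,*

$$|\operatorname{trace}((W-I)B)|\le16\Big(\|B\|_F\sqrt{u/N}+\|B\|_2\,u/N\Big).$$

*Proof.* Let $\bar B$ be the offdiagonal part of $(B+B^T)/2$. By [9], the error exceeds $t$ with probability at most $2\exp\big(-Nt^2/(8\|\bar B\|_F^2+8t\|\bar B\|_2)\big)$. Insert $\|\bar B\|_F\le\|B\|_F$ and $\|\bar B\|_2\le2\|B\|_2$, and solve for $t$. ∎

The lower bound uses two distributions on the orthogonal group $O(d)$. One is the Haar measure. The other has the following density with respect to it:

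$$\varphi(Z)\propto\exp\big(-\lambda\|Z-I\|_F\big),\qquad\lambda\equiv4d^{3/2}.\tag{3.1}$$

**Lemma 3.2.** *Let $d\ge3$.*

1. *If $Q$ is Haar distributed, then $\mathbb P[\,|\operatorname{trace}(Q)|>d/10\,]\le2e^{-cd^2}$.*
2. *If $Z$ has density $\varphi$, then $\mathbb P[\operatorname{trace}(Z)<d/2]\le(5/e^2)^{d^2}$.*

*Proof.*

1. On either component of $O(d)$, a function with Lipschitz constant $\ell$ in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-(d-2)t^2/(24\ell^2))$ [16, Theorem 5.17]. The trace has $\ell=\sqrt d$. Its mean vanishes on both components, because negating two rows preserves the measure on each.

2. A volume comparison in $\mathbb R^{d\times d}$ shows that $O(d)$ is covered by at most $5^{d^2}$ Frobenius balls of radius $\sqrt d/2$ with centers in $O(d)$. By invariance, the ball of this radius around $I$ has Haar measure at least $5^{-d^2}$. Hence
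$$\mathbb P\big[\|Z-I\|_F>\sqrt d\,\big]\le5^{d^2}e^{-\lambda\sqrt d/2}=(5/e^2)^{d^2}.$$
Finally, $\|Z-I\|_F^2=2d-2\operatorname{trace}(Z)$. ∎

### 3.2. Polynomial approximation

The polynomial below is the integral of the classical Chebyshev approximation to a resolvent.

**Lemma 3.3.** *Let $0<\epsilon<1$ and let $p$ be as in (1.2). There is a polynomial $q(x)=\sum_{j=1}^pq_jx^j$ with*

$$|q(x)-\ln(1+\kappa x)|\le\tfrac\epsilon2\ln(1+\kappa x)\quad(0\le x\le1),\qquad\sum_{j=1}^p|q_j|\le12^p\ln(1+\kappa).$$

*Proof.* With the Chebyshev polynomial $T_p$, set

$$\chi(y)\equiv\frac{T_p(1-2y)}{T_p(1+2/\kappa)},\qquad q(x)\equiv\int_0^x\frac{\kappa\,(1-\chi(y))}{1+\kappa y}\,dy .$$

Since $\chi(-1/\kappa)=1$, the integrand is a polynomial of degree $p-1$. On $[0,1]$,

$$|\chi|\le2\left(\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}\right)^p\le2e^{-2p/\sqrt{1+\kappa}}\le\frac\epsilon2 .$$

This gives the first claim, and also $|q|\le2\ln(1+\kappa)$ on $[0,1]$.

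The unit circle lies in the ellipse $|z|+|z-1|\le3$. There Bernstein's inequality gives $|q(z)|\le(3+\sqrt8)^p\max_{[0,1]}|q|$. Cauchy's estimate yields $|q_j|\le2\cdot6^p\ln(1+\kappa)$, and the second claim follows from $2p\le2^p$. ∎

For $\theta\in[0,1]^m$, the matrix $B(\theta)\equiv GD(\theta)G^T/\kappa$ has its eigenvalues in $[0,1]$. Lemma 3.3 and the concavity of the logarithm imply

$$|\operatorname{trace}\,q(B(\theta))-F(\theta)|\le\tfrac\epsilon2F(\theta),\qquad F(\theta)\ge\ln(1+\kappa)\operatorname{trace}(B(\theta)).\tag{3.2}$$

## 4. Upper bounds based on moments

We define the estimator (Section 4.1), bound its error (Section 4.2), and then prove the moment bound on which the analysis rests (Section 4.3).

### 4.1. Assumptions

Let $0<\epsilon\le1/2$ and $0<\delta\le1/2$. Draw independent Rademacher matrices $\Omega_1,\dots,\Omega_p\in\mathbb R^{n\times N}$ and compute $G^T\Omega_1,\dots,G^T\Omega_p$. These $pN$ products are our only access to $G$. Abbreviate

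$$X\equiv G/\sqrt\kappa,\qquad M\equiv X^TX,\qquad W_l\equiv\Omega_l\Omega_l^T/N,\qquad\hat M_l\equiv X^TW_lX .$$

The products determine the matrices $\hat M_l$. For $1\le j\le p$, define the moments and their unbiased estimators

$$t_j(\theta)\equiv\operatorname{trace}\big((D(\theta)M)^j\big)=\operatorname{trace}\big(B(\theta)^j\big),\qquad
\hat t_j(\theta)\equiv\operatorname{trace}\big(D(\theta)\hat M_1\cdots D(\theta)\hat M_j\big).$$

With the coefficients from Lemma 3.3, the estimator for $F$ is

$$\hat F(\theta)\equiv\sum_{j=1}^pq_j\,\hat t_j(\theta).$$

### 4.2. One batch of products for all parameters

**Theorem 4.1.** *Under the assumptions in Section 4.1, let $k\ge C^p$ and*

$$N\ge C\,p\,k^{1-1/(4p+1)}\ln(2pm/\delta).$$

*Then with probability at least $1-\delta$,*

$$|\hat F(\theta)-F(\theta)|\le\epsilon F(\theta)\qquad\text{for all }\theta\in\mathcal P_k .$$

*Proof.* We use Lemma 4.4 in Section 4.3, whose constant is $C_1\ge1$. Set

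$$h\equiv pk,\qquad C_2\equiv12e^2C_1,\qquad s\equiv C_2\,h^{4p/(4p+1)}.$$

For $C\ge C_2^5$, the hypotheses imply $1\le s\le h$ and $N\ge s\ln(2pm/\delta)$. Lemma 4.4, Lemma 3.3 and the second inequality in (3.2) give

$$|\hat F(\theta)-\operatorname{trace}\,q(B(\theta))|\le\Big(\frac{12C_1h}{s}\Big)^ps^{-1/4}F(\theta)\le e^{-2p}F(\theta)\le\frac\epsilon2F(\theta).$$

Now add the first inequality in (3.2). ∎

For fixed $\kappa$, $\epsilon$ and $\delta$, and $m$ polynomial in $k$, Theorem 4.1 uses $o(k)$ products. It assumes no decay of the singular values of $G$. The products can be computed in parallel, and in sensor placement they require no adjoint solves.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, with probability at least $1-\delta$ the following holds for every compact $\Theta\subset\mathcal P_k$. A maximizer (minimizer) of $\hat F$ over $\Theta$ is a $4\epsilon$-solution for maximizing (minimizing) $F$ over $\Theta$.*

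*Proof.* A maximizer satisfies $F(\hat\theta)\ge\frac{1-\epsilon}{1+\epsilon}F(\theta^*)$, and a minimizer satisfies $F(\hat\theta)\le\frac{1+\epsilon}{1-\epsilon}F(\theta^*)$. ∎

**Remark 4.3** (Comparison with embeddings). An embedding replaces $M$ by one sketch $\hat M_1$ and evaluates the log-determinant exactly. The rank of the sketch is at most $N$, so for $N\ll k$ it badly distorts the spectrum of a well-conditioned design. The sketches in Theorem 4.1 are just as inaccurate. However, their independence removes the bias from the moments, and the remaining fluctuations are small enough for a union bound over all designs.

### 4.3. Auxiliary lemma

**Lemma 4.4.** *Under the assumptions in Section 4.1, let $h\equiv pk$, $1\le s\le h$, $\Lambda\equiv\ln(2pm/\delta)$, and $N\ge s\Lambda$. With probability at least $1-\delta$,*

$$|\hat t_j(\theta)-t_j(\theta)|\le(C_1h/s)^j\,s^{-1/4}\,t_1(\theta)\qquad\text{for all }\theta\in\mathcal P_k,\ 1\le j\le p .$$

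*Proof.* We first treat binary designs, and allow a different design in each factor.

1. *Telescoping.* Consider a tuple $S_1,\dots,S_j$ of subsets of $\{1,\dots,m\}$, each with at most $k$ elements. Let $D_l$ be the diagonal indicator matrix of $S_l$, and let
$$\Delta\equiv\operatorname{trace}(D_1\hat M_1\cdots D_j\hat M_j)-\operatorname{trace}(D_1M\cdots D_jM).$$
Only indices in $T\equiv S_1\cup\dots\cup S_j$ contribute, and $|T|\le h$. Whenever a tuple is fixed, we restrict $M$, $\hat M_l$, $D_l$ and the columns of $X$ to $T$, and write $\tau\equiv\operatorname{trace}(M)=\|X\|_F^2$. Then $\Delta=\sum_{l=1}^j\Delta_l$, where
$$\Delta_l\equiv\operatorname{trace}\big((\hat M_l-M)Y_l\big)=\operatorname{trace}\big((W_l-I)XY_lX^T\big),$$
$$Y_l\equiv(D_{l+1}M\cdots D_jM)(D_1\hat M_1\cdots D_{l-1}\hat M_{l-1})D_l .$$
The matrix $Y_l$ is independent of $W_l$.

2. *Three union bounds.* For a large enough constant $C\geq 1$, each of the following holds with probability at least $1-\delta/3$:
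$$|(\hat M_l-M)_{ab}|\le C\sqrt{M_{aa}M_{bb}/s}\qquad\text{for all }l,a,b,\tag{4.1}$$
$$\|\hat M_l\|_2\le Ch/s\qquad\text{for all }l\text{ and all restrictions to }|T|\le h,\tag{4.2}$$
$$|\Delta_l|\le C(h/s)\,\|XY_lX^T\|_F\qquad\text{for all }l\le j\le p\text{ and all tuples}.\tag{4.3}$$

   For (4.1), apply Lemma 3.1 to $x_bx_a^T$, where $x_a$ is column $a$ of $X$. There are $pm^2$ cases, so we take $u$ to be a constant multiple of $\Lambda$.

   For (4.2), choose for each $T$ a $\frac14$-net of the unit sphere in $\mathbb R^T$ with at most $9^h$ points. Then $\|\hat M_l\|_2\le2\max_v v^T\hat M_lv$ over the net [20, Sections 4.2 and 4.4]. Apply Lemma 3.1 to $Xvv^TX^T$, whose trace and norms are at most one. There are at most $p\,9^h(m+1)^h$ cases, so we take $u$ to be a constant multiple of $h\Lambda$, and use $h/s\ge1$.

   For (4.3), condition on $W_1,\dots,W_{l-1}$ and apply Lemma 3.1 to $XY_lX^T$. There are at most $p^2(m+1)^h$ cases, so the same choice of $u$ works.

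   From now on, assume (4.1)–(4.3).

3. *Tuples with $\tau\ge\sqrt s$.* From $\|X\|_2\le1$ and (4.2) we get $\|XY_lX^T\|_F\le\sqrt\tau\,(Ch/s)^{j-1}$. Hence (4.3) gives
$$|\Delta_l|\le(Ch/s)^j\sqrt\tau\le(Ch/s)^js^{-1/4}\tau .$$

4. *Tuples with $\tau<\sqrt s$.* If $j=1$, the diagonal entries in (4.1) give $|\Delta|\le C\tau/\sqrt s$. Let $j\ge2$. Summing the squares in (4.1) gives $\|\hat M_l-M\|_F\le C\tau/\sqrt s\le C$. Also $\|M\|_2\le1$ and $\|M\|_F\le\sqrt\tau\le s^{1/4}$. Therefore
$$\|\hat M_l\|_2\le1+C,\qquad\|\hat M_l\|_F\le(1+C)s^{1/4}.$$
The matrix $Y_l$ contains $j-1\ge1$ factors of the form $M$ or $\hat M_i$. We bound one of them in the Frobenius norm and the others in the two-norm, and obtain
$$|\Delta_l|\le\|\hat M_l-M\|_F\|Y_l\|_F\le(1+C)^js^{-1/4}\tau .$$

5. *Extension to the polytope.* Steps 3 and 4 show that $|\Delta|\le j\,(2Ch/s)^js^{-1/4}\tau$ for every tuple. The vertices of $\mathcal P_k$ are the indicator vectors of sets with at most $k$ elements. So each $\theta\in\mathcal P_k$ is the mean indicator vector of such a random set. Let $S_1,\dots,S_j$ be independent copies of it. By multilinearity, the average of $\Delta$ over these sets equals $\hat t_j(\theta)-t_j(\theta)$. The average of $\tau$ is at most $j\,t_1(\theta)$. Since $j^2\le4^j$, the lemma holds with $C_1=8C$. ∎

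## 5. Lower bounds based on coupling

We construct two distributions of matrices $G$ (Section 5.1), and deduce the lower bound (Section 5.2) from two facts: their optimal values differ, and few products cannot tell them apart. The supporting lemmas follow in Section 5.3.

### 5.1. Hard instances

The sites are arranged in $L$ layers around a cycle, and consecutive layers are linked by orthogonal matrices. Choosing one sensor per site inserts a diagonal sign matrix into each link. The objective then depends on the design only through the product around the whole cycle.

*The matrix.* Fix $\gamma>0$, $\rho\ge0$ and an integer $r\ge1$. Let $L\equiv4r+1\le k$, and let $d$ be the power of two with $Ld\le k<2Ld$. Let $B_1,\dots,B_L\in O(d)$, with indices modulo $L$.

The rows of $G$ consist of $L$ blocks of size $d$, and one private row for each of the $k$ sites. Label $Ld$ of the sites by $(l,a)$ with $1\le l\le L$ and $1\le a\le d$. Label the two columns of such a site by $\sigma=\pm1$. Column $(l,a,\sigma)$ equals

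$$\sqrt\gamma\,\sigma B_l^Te_a\ \text{ in block }l,\qquad\sqrt\gamma\,e_a\ \text{ in block }l-1,\qquad\sqrt\rho\ \text{ in its private row},$$

and is zero elsewhere. At each of the other $k-Ld$ sites, which we call *spare*, both columns equal the unit vector of the private row. We append zero rows so that $n=2k$, and zero columns if $m>2k$.

Let $x_l^\pm\in\mathbb R^d$ collect the entries of a vector $x$ with labels $(l,\cdot,\pm1)$. Block $l$ of $Gx$ is

$$\sqrt\gamma\,\big(B_l^T(x_l^+-x_l^-)+x_{l+1}^++x_{l+1}^-\big).$$

Hence a product with $G$ or $G^T$ can be computed from one product with each $B_l^T$ or $B_l$. The parallelogram law also gives

$$\|G\|_2^2\le\max\{4\gamma+2\rho,\,2\}.\tag{5.1}$$

Define $0<b<1$, $\beta$ and $F_0$ by

$$b+\frac1b=2+\frac{1+\rho}\gamma,\qquad\beta\equiv b^L,\qquad F_0\equiv Ld\ln(\gamma/b)+(k-Ld)\ln2 .$$

A design $\theta\in\Theta_2$ selects a sign at each site $(l,a)$. Collect the signs of layer $l$ in a diagonal matrix $\Sigma_l$, and set

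$$Q(\theta)\equiv\Sigma_1B_1\Sigma_2B_2\cdots\Sigma_LB_L .$$

*The two distributions.* Let $H\in O(d)$ be the Walsh–Hadamard matrix, with entries $\pm d^{-1/2}$. Set

$$B_{2i-1}\equiv H,\qquad B_{2i}\equiv U_i\quad(1\le i\le2r),\qquad B_L\equiv U_0,$$

where $U_1,\dots,U_{2r}$ are independent Haar matrices. Independently, draw uniformly random diagonal sign matrices $\Sigma_1^\circ,\dots,\Sigma_{4r}^\circ$, and define

$$K_i\equiv\Sigma_{2i-1}^\circ H\,\Sigma_{2i}^\circ,\qquad\Pi\equiv K_1U_1K_2U_2\cdots K_{2r}U_{2r}.\tag{5.2}$$

- Under the *null distribution* $\mathbb P_0$, the matrix $U_0$ is an independent Haar matrix.
- Under the *planted distribution* $\mathbb P_1$, we set $U_0=\Pi^TZ$, where $Z$ is independent with density (3.1).

On the space of all $U_i$ and $\Sigma_l^\circ$, the density of $\mathbb P_1$ with respect to $\mathbb P_0$ is therefore $\varphi(\Pi U_0)$.

### 5.2. Adaptive algorithms

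**Theorem 5.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $\kappa\ge2$, $0<\epsilon\le\epsilon_0/\kappa$, $k\ge\epsilon^{-3}$, and let $p$ be as in (1.2). Consider either*

(a) *problem (P1) with $\kappa=2$ and $m\ge2k$, or*

(b) *problem (P2) or (P3).*

*Suppose that an algorithm returns an $\epsilon$-solution with probability at least $2/3$, for every $G\in\mathbb R^{2k\times m}$ with $\|G\|_2^2\le\kappa$. Then its number of products is at least*

$$c\,p^{-1}\,k^{1-C/p}.$$

*Proof.* We turn the algorithm into a test between $\mathbb P_0$ and $\mathbb P_1$. In Section 5.3, Lemmas 5.4 and 5.5 locate the optimal values, and Lemma 5.6 limits the power of every test. Throughout, $\epsilon_0$ is sufficiently small.

1. *Choice of parameters.* In case (a), set $\gamma=1/5$ and $\rho=3/5$, so that $b+1/b=10$. In case (b), set $\gamma=\kappa/4$ and $\rho=0$, so that $\ln(1/b)=2\operatorname{arsinh}(\kappa^{-1/2})$. In both cases (5.1) gives $\|G\|_2^2\le\kappa$, and
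$$b\ge1/10,\qquad\kappa^{-1/2}\le\ln(1/b)\le4\kappa^{-1/2}.$$
Let $r$ be the largest integer with $b^{4r+1}\ge\epsilon^{1/4}$. Then $r\ge12$, and $r$, $L$ and $p$ agree up to absolute constant factors. Moreover,
$$\epsilon^{1/4}\le\beta\le10^4\epsilon^{1/4}\le\tfrac1{40},\qquad L\le\tfrac14\sqrt\kappa\,\ln(1/\epsilon)\le k^{1/5}.$$
Since $n=2k$ and $1+\kappa\le1/\epsilon$, every $\theta\in[0,1]^m$ satisfies
$$\epsilon F(\theta)\le2\epsilon k\ln(1+\kappa)\le\epsilon^{1/2}\ln^2(1/\epsilon)\,d\le\beta d/10 .\tag{5.3}$$
Lemma 5.4 gives
$$|F(\theta)-F_0-2\beta\operatorname{trace}Q(\theta)|\le\beta d/10\qquad\text{for }\theta\in\Theta_2 .\tag{5.4}$$

2. *Values under the null distribution.* For each of the $2^{Ld}$ sign patterns, $Q(\theta)$ is Haar distributed. We have $d\ge k^{4/5}/2$ and $L\le k^{1/5}$. So Lemma 3.2, a union bound and (5.4) show that, with probability at least $0.99$,
$$|F(\theta)-F_0|\le0.3\,\beta d\qquad\text{for all }\theta\in\Theta_2 .$$
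In case (a), the upper bound on $F$ extends to $\Theta_1$ by Lemma 5.5. The lower bound on $F$ extends to $\Theta_3$, because $F$ is concave.

3. *Values under the planted distribution.* The designs with $\Sigma_l=\Sigma_l^\circ$ for $l<L$ and $\Sigma_L=\pm I$ have $Q(\theta)=\pm Z$. They are feasible in all three problems. By Lemma 3.2 and (5.4), with probability at least $0.99$,
$$\max_{\Theta_2}F\ge F_0+0.9\,\beta d,\qquad\min_{\Theta_2}F\le F_0-0.9\,\beta d .$$

4. *The test.* Run the algorithm, which uses at most $t$ products, and let $\hat\theta$ be its output. We may assume that $\hat\theta$ is always feasible. With a fresh Rademacher vector $\omega$ and $2p$ further products, compute
$$\tilde F\equiv\omega^Tq(B(\hat\theta))\,\omega .$$
Given $G$ and $\hat\theta$, the bias of $\tilde F$ is at most $\epsilon k\ln(1+\kappa)$ by (3.2). Its variance is at most $2\|q(B(\hat\theta))\|_F^2\le16k\ln^2(1+\kappa)$. By Chebyshev's inequality and (5.3),
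$$\mathbb P\big[\,|\tilde F-F(\hat\theta)|>\beta d/10\,\big]\le16/(\epsilon^2k)\le0.01 .$$
For (P1) and (P2), declare "planted" if $\tilde F>F_0+\beta d/2$. For (P3), declare "planted" if $\tilde F<F_0-\beta d/2$. Let $\mathcal E$ be the event that the test does not declare "planted".

   Step 2 gives $\mathbb P_0[\mathcal E]\ge0.9$. By (5.3), an $\epsilon$-solution misses the optimal value by at most $\beta d/10$. So step 3 gives $\mathbb P_1[\mathcal E]\le0.4$.

5. *Counting the products.* The test uses at most $t+2p$ products. In view of step 4, Lemma 5.6 forces
$$16d^2\big(3(t+2p)/d\big)^{r/2}\ge\tfrac12 .$$
With $r\ge12$ and $k/(2L)<d\le k$, this yields
$$t+2p\ge\frac d3\,(32d^2)^{-2/r}\ge\frac{k^{1-4/r}}{12L}.$$
The right side is at least $k^{7/15}/12$, while $p=O(k^{1/5})$. Hence $t\ge k^{1-4/r}/(24L)$. Since $r$ and $L$ are comparable to $p$, the theorem follows. ∎

Theorem 5.1 shows that adaptivity and access to both $G$ and $G^T$ can improve the saving in the exponent of Corollary 4.2 by at most a constant factor. For (P1), this factor may depend on $\kappa$. A uniformly accurate estimator solves (P2) without further products. So the saving of order $1/p$ in Theorem 4.1 is optimal in both $\kappa$ and $\epsilon$, in the range $\epsilon\le c/\kappa$.

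**Remark 5.2** (Comparison with the sampling amount). Take the instances in case (a) with $m=2k$. For all $\theta\in\Theta_1$ we have $\|A(\theta)\|_F^2\le k\ln^23$ and $\|A(\theta)\|_2\le\ln3$. Also $|\Theta_1|\le4^k$, and $F(\theta^*)\ge\frac k2\ln3$ by (3.2). Apply the mixed-tail bound for finite parameter spaces [18, Section 4.2] to $-A(\theta)/F(\theta^*)$. For a fixed failure probability, it shows that $O(\epsilon^{-2})$ Rademacher vectors suffice for an $\epsilon$-solution, regardless of $k$. The cost in Theorem 5.1 is therefore due to the search for a good parameter, which the sampling amount does not measure.

**Remark 5.3** (Low accuracy). Theorem 5.1 reflects a real change in difficulty as $\epsilon$ decreases. For $\kappa=2$, the objective lies between $\frac12\ln3>0.54$ and $1$ times the sum of the squared norms of the selected columns. By Lemma 3.1, $O(\ln m)$ products estimate all squared column norms to within one percent, with high probability. Selecting the $k$ largest estimates then gives a $\frac12$-solution of (P1).

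### 5.3. Auxiliary results

We evaluate the objective on $\Theta_2$ (Lemma 5.4), show that the maximizers in case (a) lie in $\Theta_2$ (Lemma 5.5), and compare the two distributions (Lemma 5.6) by means of a coupling (Lemma 5.7).

**Lemma 5.4.** *For the matrix in Section 5.1 with $\beta\le1/4$, every $\theta\in\Theta_2$ satisfies*

$$|F(\theta)-F_0-2\beta\operatorname{trace}Q(\theta)|\le4\beta^2d .$$

*Proof.* Each spare site contributes $\ln2$. Let $G_\theta$ contain the selected columns of the other sites. Let $J\in O(Ld)$ be the block cyclic matrix with $\Sigma_lB_l$ in position $(l,l+1)$. Then

$$I+G_\theta^TG_\theta=(1+2\gamma+\rho)I+\gamma(J+J^T)=\frac\gamma b\,(I+bJ)(I+bJ)^T .$$

Write $Q=Q(\theta)$. We have $\operatorname{trace}(J^i)=0$ unless $L$ divides $i$, and $\operatorname{trace}(J^{iL})=L\operatorname{trace}(Q^i)$. Since $L$ is odd, the power series of the logarithm gives $\det(I+bJ)=\det(I+\beta Q)$. Thus

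$$F(\theta)=F_0+\ln\det\big((1+\beta^2)I+\beta(Q+Q^T)\big).$$

Each eigenvalue $x$ of $\beta(Q+Q^T)$ has $|x|\le2\beta\le\frac12$, so $x-x^2\le\ln(1+\beta^2+x)\le x+\beta^2$. Sum over the $d$ eigenvalues. ∎

**Lemma 5.5.** *If $\gamma=1/5$ and $\rho=3/5$, then every maximizer of $F$ over $\Theta_1$ selects exactly one column at each site.*

*Proof.* All nonzero columns have unit norm. Adding such a column $g$ to a set $S$ of columns increases $F$ by

$$\ln\big(1+g^T(I+G_SG_S^T)^{-1}g\big)=\ln\big(2-v^T(I+G_S^TG_S)^{-1}v\big),\qquad v\equiv G_S^Tg .$$

The left side shows that this increment can only decrease as $S$ grows.

Suppose a design in $\Theta_1$ leaves a site empty. Then it contains a zero column, or both columns of another site. The two columns of a site have inner product at least $\rho$. So we can remove a column at a loss of at most $\ln(2-\rho^2/2)=\ln1.82$.

Now add a column of the empty site. If the site is spare, then $v=0$. Otherwise only the two neighboring layers contribute to $\|v\|_2^2$. Each contributes at most $2\gamma^2$, because the $B_l$ have unit rows and columns. The gain is therefore at least $\ln(2-4\gamma^2)=\ln1.84$, and the design was not optimal. ∎

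The next lemma is the core of the lower bound.

**Lemma 5.6.** *Let $\mathcal E$ be an event determined by a randomized algorithm after at most $t$ adaptive products with $G$ or $G^T$. Then*

$$\mathbb P_1[\mathcal E]\ge\Big(1-16d^2\,(3t/d)^{r/2}\Big)\,\mathbb P_0[\mathcal E].$$

*Proof.* We give the algorithm the whole matrix $U_0$, and a total of $t$ products with $U_i$ or $U_i^T$ for each $1\le i\le2r$. This suffices to simulate its products with $G$ and $G^T$. Let the $\sigma$-algebra $\mathcal F$ be generated by its random seed, by $U_0$, and by all answers. Then $\mathcal E\in\mathcal F$, and

$$\mathbb P_1[\mathcal E]=\mathbb E_0\big[\mathbf 1_{\mathcal E}\;\mathbb E_0[\varphi(\Pi U_0)\mid\mathcal F]\,\big].\tag{5.5}$$

We bound the inner expectation from below, for every outcome of the queries.

1. *The conditional distribution.* Each product with $U_i$ or $U_i^T$ reveals one relation $U_ix=y$. Let $V_i$ be the span of the vectors $y$, so that $\dim V_i\le t$. Under $\mathbb P_0$ and given $\mathcal F$, the matrices $U_1,\dots,U_{2r}$ are independent, and each is uniform among the orthogonal matrices that satisfy its relations.

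   This follows by induction over the queries. A query vector is determined by the history. After its known component is subtracted, the query reveals the image or preimage of one vector under a Haar distributed isometry between the unexplored subspaces. Given this answer, the isometry is Haar on the orthogonal complement, and the other matrices are unaffected.

   In particular, $RU_i$ has the same conditional law as $U_i$ for every $R\in O(d)$ that fixes $V_i$ pointwise. Under $\mathbb P_0$, the $K_i$ are independent of $\mathcal F$ and of all $U_i$. From now on, all expectations are conditional on $\mathcal F$.

2. *Coupling the two halves.* Write $\Pi=\Pi_1\Pi_2$, where each half contains $r$ of the factors $K_iU_i$. Lemma 5.7 provides independent pairs $(\Pi_1,\Pi_1')$ and $(\Pi_2,\Pi_2')$, with Haar distributed $\Pi_1'$ and $\Pi_2'$, so that $\eta_j\equiv\|\Pi_j-\Pi_j'\|_F$ satisfies
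$$\mathbb E[\eta_j]\le2\sqrt d\,(3t/d)^{r/2},\qquad j=1,2 .$$

3. *Composing the halves.* The function $\ln\varphi$ is $\lambda$-Lipschitz, so
$$\varphi(\Pi_1\Pi_2U_0)\ge e^{-\lambda(\eta_1+\eta_2)}\varphi(\Pi_1'\Pi_2'U_0)\ge(1-\lambda\eta_1-\lambda\eta_2)\,\varphi(\Pi_1'\Pi_2'U_0).$$
The matrix $\Pi_2'$ is Haar and independent of $(\Pi_1',\eta_1)$. Integrating over it first gives
$$\mathbb E[\varphi(\Pi_1'\Pi_2'U_0)]=1,\qquad\mathbb E[\eta_1\,\varphi(\Pi_1'\Pi_2'U_0)]=\mathbb E[\eta_1].$$
Integrating over $\Pi_1'$ first gives the same identity for $\eta_2$. Hence
$$\mathbb E[\varphi(\Pi U_0)]\ge1-4\lambda\sqrt d\,(3t/d)^{r/2}=1-16d^2(3t/d)^{r/2}.$$
Insert this into (5.5). ∎

The last lemma shows that hidden signs rapidly erase the effect of the known relations.

**Lemma 5.7.** *Let $V_1,\dots,V_r\subset\mathbb R^d$ be fixed subspaces of dimension at most $t$. Let $K_1,U_1,\dots,K_r,U_r$ be independent random orthogonal matrices, with $K_i$ as in (5.2). Assume that $RU_i$ has the same law as $U_i$ for every $R\in O(d)$ that fixes $V_i$ pointwise. Then $\Phi\equiv K_1U_1\cdots K_rU_r$ can be coupled with a Haar matrix $\Phi'$ so that*

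$$\mathbb E\|\Phi-\Phi'\|_F^2\le4d\,(3t/d)^r .$$

*Proof.*

1. *Aligning two orthogonal matrices.* Let $Y,Y'\in O(d)$, and let $P$ be the orthogonal projector onto a subspace $V$. We claim that some $R\in O(d)$ fixes $V$ pointwise and satisfies
$$\|YR-Y'\|_F^2\le3\,\|(Y-Y')P\|_F^2 .\tag{5.6}$$
Partition $Q\equiv Y^TY'$ conformally with $V\oplus V^\perp$. Then
$$e^2\equiv\|(Y-Y')P\|_F^2=\|I-Q_{11}\|_F^2+\|Q_{21}\|_F^2 .$$
Take $R=\operatorname{diag}(I,R_2)$, where $R_2$ is an orthogonal polar factor of $Q_{22}$, chosen measurably. The singular values $\sigma_i$ of $Q_{22}$ lie in $[0,1]$, and the orthogonality of $Q$ gives
$$\|R_2-Q_{22}\|_F^2=\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=\|Q_{12}\|_F^2=\|Q_{21}\|_F^2\le e^2 .$$
Thus $\|YR-Y'\|_F^2=\|R-Q\|_F^2=e^2+\|Q_{12}\|_F^2+\|R_2-Q_{22}\|_F^2\le3e^2$.

2. *Averaging over the signs.* Conjugation with a random sign matrix removes, on average, all offdiagonal entries. Since $H_{ab}^2=1/d$,
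$$\mathbb E[K_iPK_i^T]=\operatorname{diag}\big(H\operatorname{diag}(P)H^T\big)=\frac{\operatorname{trace}(P)}d\,I .\tag{5.7}$$

3. *The coupling.* Let $\Phi_0\equiv I$, and let $\Phi_0'$ be an independent Haar matrix. For $1\le i\le r$, obtain $R_i$ from step 1 with $Y=\Phi_{i-1}K_i$, $Y'=\Phi_{i-1}'K_i$ and $V=V_i$. Set
$$\Phi_i\equiv\Phi_{i-1}K_iR_iU_i,\qquad\Phi_i'\equiv\Phi_{i-1}'K_iU_i .$$
The matrix $R_i$ is determined before $U_i$ is drawn. So, given the past, $R_iU_i$ has the law of $U_i$, and therefore $\Phi_r$ has the law of $\Phi$. The matrix $\Phi_r'=\Phi_0'K_1U_1\cdots K_rU_r$ is Haar.

4. *Contraction.* Let $P_i$ be the projector onto $V_i$. The matrix $K_i$ is independent of $(\Phi_{i-1},\Phi_{i-1}')$, so (5.6) and (5.7) give
$$\mathbb E\|\Phi_i-\Phi_i'\|_F^2\le3\,\mathbb E\|(\Phi_{i-1}-\Phi_{i-1}')K_iP_i\|_F^2\le\frac{3t}d\,\mathbb E\|\Phi_{i-1}-\Phi_{i-1}'\|_F^2 .$$
Iterate, starting from $\|\Phi_0-\Phi_0'\|_F^2\le4d$. ∎

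## 6. Conclusion and discussion

The products in trace optimization can be reused along with the random vectors. At any fixed accuracy, and for large $k$, fewer forward solves than sensors determine the information gain of every design. The saving in the exponent shrinks like $1/\ln(1/\epsilon)$, and no algorithm can avoid this.

The results have several limitations. The upper bound requires $k\ge C^p$, and we have not optimized the constants, so it is a complexity statement and not yet a practical method. We count only products. Evaluating $\hat F$ takes polynomial time, but we give no efficient way to optimize it, and exact sensor placement is NP-hard [11]. In hyperparameter estimation, the estimator covers the log-determinant and not the data misfit.

Three questions remain open. The first is the sharp constant in the exponent. The second is whether the factor $\sqrt\kappa$ in $p$ is also necessary for (P1). Our proof does not show this, because the exchange argument in Lemma 5.5 needs weak coupling between the layers. The third is the accuracy at which the cost of (P1) changes from logarithmic, as in Remark 5.3, to polynomial in $k$.
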